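\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{propo}{Proposition}
\newtheorem{defi}{Definition}
\newtheorem{assum}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}

\begin{document}

\title{The Price in Travel Time of Safe Sliding Manifolds for Double Integrator Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A safe sliding manifold $\dot x=v(x)$ assigns one velocity to each position. We ask how much travel time this costs a double integrator with norm-bounded input and uncertainties, when one manifold must bring an arbitrary finite set of initial positions close to a goal. In the plane with $m$ disjoint circular obstacles, the worst-case ratio between the best manifold and time-optimal motion has order exactly $\sqrt{\log m}$. In dimension three or more, the loss can be made arbitrarily small in every open connected free space. The same is true in the plane if two velocities per position are allowed. The bounds on the sliding time of single-valued manifolds extend to compact sets of initial positions, up to a subset of arbitrarily small measure.
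\end{abstract}

\begin{IEEEkeywords}
Sliding mode control, obstacle avoidance, input saturation, time optimality
\end{IEEEkeywords}

\section{INTRODUCTION}

A common way to keep a mechanical system away from obstacles is to design a safe velocity $v(x)$ for a simple integrator and make the plant follow it. Guldner and Utkin \cite{GU} did so with potential fields and sliding modes. Molnar et al.\ \cite{Mol} used a Control Barrier Function (CBF) and exponential tracking. Gomez and Cruz-Ancona \cite{GC} take a CBF-based velocity as the sliding manifold
\[
\mathcal S=\{(x,\dot x):\sigma=0\},\qquad \sigma=\dot x-v(x),
\]
and obtain safety under matched uncertainties. They leave input saturation for future work.

Under saturation, two features of $\mathcal S$ limit performance: (i) the input must supply the acceleration $\dot v$; and (ii) all sliding motions through a given position share one velocity, although fast motions from different starting points may need different ones. How much time is lost when $v$ is chosen as well as possible?

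Recent work transfers safety and almost global convergence from $v$ to second-order dynamics \cite{ST}, and reduces the curvature of the integral curves of $v$ \cite{AL}. Kinodynamic planning \cite{DXCR} approximates the optimal time, but for one initial state at a time. We know of no earlier result that bounds the loss of the best velocity field among obstacles, or shows it to be unbounded. The closest result is combinatorial. Chen, Hathcock, Hershkowitz and Ravi \cite{CHHR} merge paths in a graph into a tree with logarithmically many changes of path, and observe that binary trees require that many. We use their theorem in the upper bound, and our lower bound has the same binary pattern.

We consider the system of \cite{GC} with identity nominal input matrix and bounded input,
\begin{equation}\label{ec:sys}
\ddot x=(I+\Delta_b(t,\bx))u+\delta(t,\bx),\qquad \|u\|\le U,
\end{equation}
where $\bx=(x,\dot x)$, $x\in\R^n$ and $n\ge2$. Norms are Euclidean and solutions are those of Filippov. The free space $\Omega$ is open and connected, and the safe set is $\mathcal C_1=\overline\Omega$. We write $B_\rho$ for the open ball of radius $\rho$ about the goal $x_g\in\Omega$, always with $\overline B_\rho\subset\Omega$. A \emph{world of $m$ discs} is the complement in $\R^2$ of $m$ disjoint closed discs.

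Time is scaled so that the acceleration left after compensating the uncertainties is one (Assumption~\ref{ass:1}). A \emph{motion} is a $C^1$ curve with $1$-Lipschitz velocity. Let $T^*(p)$ be the infimum of the durations of rest-to-rest motions in $\Omega$ from $p$ to $x_g$. A segment of length $\lambda$ takes time $2\sqrt\lambda$, so $T^*$ is finite and continuous. Also,
\begin{equation}\label{ec:dist}
\|p-x_g\|\le T^*(p)^2/4 .
\end{equation}

\begin{defi}
A $C^1$ field $v$, defined near $\mathcal C_1$, is \emph{admissible} if $\mathcal C_1$ is forward invariant for $\dot x=v(x)$ and $\|Dv(x)v(x)\|\le1$ on $\mathcal C_1$. Let $T_v(p)\in[0,\infty]$ be the first time at which the solution from $p$ meets $\overline B_\rho$. The \emph{price} of sliding is
\[
\Pi(\Omega,x_g)=\sup_{\rho,\,P}\ \inf_{v\text{ admissible}}\ \max_{p\in P}\frac{T_v(p)}{T^*(p)},
\]
where $P$ ranges over the finite subsets of $\Omega\setminus\overline B_\rho$.
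\end{defi}

On the line, the time-optimal switching curve $\dot x=-\operatorname{sgn}(x)\sqrt{2|x|}$ is itself a graph over position. This suggests that nothing is lost. We show that this is right for $n\ge3$ and wrong for $n=2$.

The time $T_v$ ignores the reaching phase, which strengthens a lower bound. Our upper bounds for finite sets include that phase, under the control
\begin{equation}\label{ec:u}
u=-U\sigma/\|\sigma\| .
\end{equation}

\begin{defi}
An admissible field \emph{serves $p$ in time $T$} if $T_v(p)\le T$ and, for all allowed uncertainties, every solution of \eqref{ec:sys}, \eqref{ec:u} from $(p,0)$ satisfies $x(t)\in\Omega$ for $t\ge0$ and $x(t)\in B_\rho$ for $t\ge T$.
\end{defi}

Section~\ref{sec:main} contains the results, Section~\ref{sec:ex} compares two sources of delay, and Section~\ref{sec:con} concludes. One assumption is in force throughout.

\begin{assum}\label{ass:1}
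The functions $\Delta_b$ and $\delta$ are measurable in $t$ and continuous in $\bx$. They satisfy $\|\Delta_b\|\le\gamma<1$ and $\|\delta\|\le d$ for constants with $(1-\gamma)U-d>0$. After scaling time, $(1-\gamma)U-d=1$.
\end{assum}

\section{Travel time on safe sliding manifolds}\label{sec:main}

The bound on $Dv\,v$ is necessary for robust sliding. Suppose that $g=Dv(x)v(x)$ has norm above one at some $x$. Take $\Delta_b=-\gamma I$ and the constant $\delta=-dg/\|g\|$. The component of $\ddot x$ along $g$ is then at most one, so no input keeps the state on $\mathcal S$. Conversely, \eqref{ec:u} gives
\begin{equation}\label{ec:reach}
\tfrac{d}{dt}\|\sigma\|\le-1+\|Dv(x)\dot x\|\qquad(\sigma\ne0).
\end{equation}
Hence $\mathcal S$ is a sliding domain wherever $\|Dv\,v\|<1$.

We build manifolds from individual motions. A \emph{lane} is a smooth regular curve $c:[0,L]\to\Omega$ together with a Lipschitz function $E$, zero at $0$ and $L$ and positive between, such that
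\begin{equation}\label{ec:lane}
\|\tfrac12E'c'+Ec''\|\le1\quad\text{a.e.}
\end{equation}
It describes the rest-to-rest motion $c(s(t))$ with $\dot s^2=E(s)$, whose \emph{duration} is $\int_0^LE^{-1/2}ds$. The variable $E$, in which the acceleration is linear, is standard in path tracking \cite{Ver}.

\begin{lem}\label{lem:real}
Consider finitely many embedded, pairwise disjoint lanes that start at points $p_i$, end in $B_\rho$ and have finite durations $T_i$. For every $\varepsilon>0$, some smooth field with compact support in $\Omega$ serves each $p_i$ in time $(1+\varepsilon)T_i$.
\end{lem}

\textit{Proof.}
Extend each curve $c$ to $[-2\lambda,L+2\lambda]$ and choose a smooth orthonormal normal frame $N(s)$. For small $\lambda$ and $r$, the tubes
\[
X(s,z)=c(s)+rN(s)z,\qquad z\in\R^{n-1},\ \|z\|\le1,
\]
are embedded, disjoint and contained in $\Omega$. Their parts with $s\ge L$ lie in $B_\rho$.

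Let $\chi(z)$ and $\zeta(s)$ be smooth cutoffs with values in $[0,1]$, supported in the interior of the parameter ranges. Take $\chi=1$ near $0$ and $\zeta=1$ on $[-\lambda,L+\lambda]$. Obtain $E_\beta$ by extending $E$ by zero, shifting it to the right by $2\beta^{3/2}$, and mollifying at scale $\beta^3$. For $\vartheta\in(0,1)$ put
\[
w=\zeta\sqrt{(1-\vartheta)E_\beta+\beta^2},\qquad v(X)=\chi(z)w(s)X_s,
\]
and let $v=0$ outside the tubes. Along solutions $z$ is constant and $\dot s=\chi w$. Therefore
\[
Dv\,v=\chi^2\left(\tfrac12(w^2)'X_s+w^2X_{ss}\right).
\]
For small $\beta$ we have $w^2=(1-\vartheta)E_\beta+\beta^2\zeta^2$. Averaging \eqref{ec:lane} gives $\|Dv\,v\|\le1-\vartheta+O(r)+O(\beta)$. Choose $\vartheta$, $r$ and $\beta$ small, in that order, so that this is below one.

On $[-\lambda,L+\lambda]$ we have $w\ge\beta$ and $w(s)^2\ge(1-\vartheta)E(s-2\beta^{3/2})$. A solution that starts in the tube with $\chi=1$ and $s\ge-\beta^{3/2}$ thus has $s\ge L$ from time
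\[
3\sqrt\beta+T_i/\sqrt{1-\vartheta}
\]
onwards.

It remains to treat the start from rest. On a ball about $p_i$ with radius of order $\beta^{3/2}$ we have $v=\beta X_s$, so $v$ and $Dv$ are $O(\beta)$. By \eqref{ec:reach}, $\sigma$ vanishes after time $O(\beta)$, during which $x$ moves by $O(\beta^2)$. The state then stays on $\mathcal S$, and the preceding estimate applies. \IEEEQEDclosed

If $h$ is a CBF that is positive on $\Omega$, these fields satisfy $\nabla h\,v\ge-\alpha h$ on $\mathcal C_1$ for large $\alpha$, by compactness of the support. Thus they meet the safety condition used in \cite{GC}.

The section has four parts. The first treats the cases without loss, the next two determine the planar price, and the last passes from finite to compact sets.

\subsection{Manifolds with arbitrarily small loss}

\begin{theo}\label{theo:free}
Let $P\subset\Omega\setminus\overline B_\rho$ be finite and $\varepsilon>0$.
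\begin{enumerate}
\item If $n\ge3$, some field serves every $p\in P$ in time $(1+\varepsilon)T^*(p)$. Hence $\Pi(\Omega,x_g)\le1$.
\item If $n=2$, the same closed-loop guarantee is achieved by an embedded surface $\mathcal M\subset\Omega\times\R^2$ that is locally a graph $\dot x=v(x)$ and has at most two velocities above each position. In \eqref{ec:u}, $\sigma$ is then measured from the velocity nearer to $\dot x$.
\end{enumerate}
\end{theo}

\textit{Proof.}
Let $T>T^*(p)$. Slow a nearly optimal motion slightly, add a pause at each end, and mollify. This gives a smooth curve $[0,T]\to\Omega$ from $p$ to $x_g$ with acceleration below one. It is constant on $[0,\lambda]$ and $[T-\lambda,T]$, where $\lambda>0$ can be taken as small as desired.

By general position \cite{Hir}, a $C^2$-small perturbation fixing the starting points makes these curves regular. For $n\ge3$ it also makes them embedded and disjoint. For $n=2$ it leaves only finitely many transversal double points, none at an end.

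Put $E(s)=\min\{1,s/\lambda,(T-s)/\lambda\}$. Where $E\ne1$, both $c'$ and $c''$ are as small as the perturbation, so \eqref{ec:lane} holds. The duration is $T+2\lambda$, and Lemma~\ref{lem:real} gives the first claim.

For $n=2$, repeat the proof of that lemma with immersed tubes. If they are thin, each position has at most two preimages. When it has two, the vectors $X_s$ are independent and $w>0$ at both. Hence $(s,z)\mapsto(X,wX_s)$ embeds the closed parameter rectangles disjointly. Let $\mathcal M$ be the image of the part where $w>0$ and $z$ lies in an open interval about $0$ on which $\chi=1$. Near each point of $\mathcal M$, the nearer velocity belongs to the sheet through that point. The estimates of the lemma therefore apply unchanged. \IEEEQEDclosed

\subsection{A lower bound in the plane}

With one velocity per position, planar trajectories cannot cross. We build a tree of corridors in which each pair of branches crosses just before merging. At every crossing, the trajectories from one of the two branches must slow down.

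\begin{theo}\label{theo:low}
There are absolute constants $a>0$ and $m_0$ with the following property. For each $m\ge m_0$ there are a world of $m$ congruent discs, a goal, and finitely many discs $W_b\subset\Omega$ of initial positions such that, for every $\rho$ and every family of at most $m^a$ admissible fields, some $W_b$ satisfies
\[
T_v(p)\ge a\sqrt{\log m}\;T^*(p)
\]
for all $p\in W_b$ and all $v$ in the family.
\end{theo}

\textit{Proof.}
Write $x=(\xi,\eta)$, let $x_g=0$, and fix an integer $k\ge8$.

1. \emph{The world.} Fix a smooth $\psi:\R\to[-2,2]$ with $\psi=0$ on $(-\infty,0]$, $\psi(\xi)=\xi-2$ on $[1,3]$, $\psi\ge1$ on $[3,4]$, and $\psi=2$ on $[4,\infty)$. Let $M\ge1$ bound $|\psi'|$ and $|\psi''|$. For $b\in\{-1,1\}^k$ define
\[
f_b(\xi)=\sum_{j=1}^kb_j\theta_j\,\psi(\xi-4j+4),\qquad\theta_j=\frac{3^{-j}}{10Mk}.
\]
Then $|f_b'|,|f_b''|\le1/(30k)$. Let $Z$ be the union of the graphs of the $f_b$ over $[0,4k]$, and set
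\[
\omega=\theta_k/100,\qquad r=\left(\omega^2/(60k)\right)^2 .
\]
The obstacles have radius $0.49r$. Their centers are the points of a triangular lattice of spacing $r$ whose distance to $Z$ lies in $[\omega^2/8,\omega^2]$. They are disjoint and miss $Z$. Their number is $O(k/r^2)=O(k^{13}3^{8k})$, hence at most $e^{C_0k}$ for an absolute $C_0$.

Let $p_b=(4k,f_b(4k))$. Follow the graph of $f_b$ from $p_b$ to the origin, rest to rest, with $\ddot\xi=\mp2/3$. Then $\dot\xi^2\le8k/3$ and $|\ddot\eta|\le1/9$, so this is a motion. Its duration is $2\sqrt{6k}$. Choose a disc $W_b$ about $p_b$, of radius at most $\omega^2/16$, on which
\begin{equation}\label{ec:opt}
T^*<5\sqrt k .
\end{equation}

2. \emph{Confinement.} As in a Lorentz gas with finite horizon, the lattice blocks long straight runs. Suppose that at time $t$ a motion that remains in $\mathcal C_1$ has speed $S>0$, direction $e$, and distance to $Z$ in $[\omega^2/4,\omega^2/2]$.

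The tangent line meets a lattice triangle containing $x(t)+re$, so it weakly separates one vertex from the other two. The altitude is $\sqrt3r/2$, so some vertex is within $\sqrt3r/4<0.44r$ of the line. This vertex is the center of an obstacle, and its projection on the line is $x(t)+\lambda e$ with $0\le\lambda\le2r$. At time $t+\lambda/S$ the motion is within $2r^2/S^2$ of that projection. Hence $2r^2/S^2\ge0.05r$, that is, $S\le\sqrt{40r}$.

Crossing this band of distances takes time at least $\omega^2/(4\sqrt{40r})>2k$. Up to time $2k$, such a motion from any $W_b$ thus stays within $\omega^2/2$ of $Z$. In particular, it stays in the union of the strips
\[
Z_{b'}=\{|\eta-f_{b'}(\xi)|\le\omega^2\}.
\]

3. \emph{Arrival at a crossing.} Fix an admissible $v$. Call a solution from $\bigcup W_b$ \emph{timely} if it meets $\overline B_\rho$ by time $2k$. Here $\rho<1$, because there are obstacles near the goal. For a timely solution, let $t_j$ be the first time at which $\xi=4j-2+\omega$. These times precede its arrival at $\overline B_\rho$.

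Suppose that $b$ and $b'$ first differ at index $i$. On $[4i-2+\omega,4i]$ we have $|f_b-f_{b'}|\ge2\theta_i\omega$. For $\xi\ge4i$ we have $|f_b-f_{b'}|\ge4\theta_i-4\sum_{l>i}\theta_l\ge2\theta_i$. Both bounds exceed $2\omega^2$, so the two strips are disjoint for $\xi\ge4i-2+\omega$. Until $t_j$, a timely solution from $W_b$ therefore stays in strips whose first $j$ indices are $b_1,\dots,b_j$.

4. \emph{One branch slows down.} Fix $b_1,\dots,b_{j-1}$ and translate $(4j-2,f_b(4j-2))$ to the origin. For $|\xi|\le1$, the two branches are the lines $\eta=b_j\theta_j\xi$ with $b_j=\pm1$.

Suppose that a timely solution from $W_b$ has speed at least one at $t_j$. Parametrize it by arc length $s$, with $s=0$ at $t_j$. The squared speed is $2$-Lipschitz in $s$. For $|s|\le4\omega$ it is therefore at least $1/2$, and the curvature is at most $2$.

Let $g(s)$ be the signed distance to the line $\eta=b_j\theta_j\xi$. Step 3 gives $|g|\le\omega^2$ on $[-\omega,0]$. Since $|g''|\le2$, Taylor's formula yields $|g'(0)|\le3\omega$, and then
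\[
|g'|\le11\omega,\qquad|g|\le29\omega^2\qquad\text{on }[0,4\omega].
\]
The tangent is thus nearly horizontal. As $\xi'(0)\le0$, we have $\xi'\le-1/2$ on $[0,4\omega]$. So the orbit continues as a graph over $[-\omega,\omega]$, on which
\[
|\eta-b_j\theta_j\xi|\le30\omega^2<\theta_j\omega .
\]
If this happened for both values of $b_j$, the two graphs would have opposite strict orders at $\xi=\omega$ and $\xi=-\omega$. They would meet and later separate, contradicting uniqueness of solutions of $\dot x=v(x)$.

For every prefix $b_1,\dots,b_{j-1}$ we can therefore \emph{mark} one value of $b_j$ such that all timely solutions with that prefix and value have speed below one at $t_j$.

5. \emph{Counting.} Let $J(b)$ be the number of marked entries of $b$. A motion of duration $\tau$ with both end speeds below one covers a distance at most $\tau+\tau^2/4$. The positions at different times $t_j$ are at least $4$ apart, which requires $\tau>2$. Consequently
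\begin{equation}\label{ec:J}
T_v\ge2(J(b)-1)\quad\text{on }W_b .
\end{equation}
This holds trivially for solutions that are not timely.

For uniformly random $b$, the variable $J(b)$ is binomial with parameters $k$ and $1/2$. By Hoeffding's inequality \cite{Hoe}, $J(b)\le k/4$ has probability at most $e^{-k/8}$. Given fewer than $e^{k/8}$ fields, some $b$ thus has $J(b)>k/4$ for all of them. On $W_b$, \eqref{ec:opt} and \eqref{ec:J} give $T_v\ge k/4\ge\sqrt k\,T^*/20$.

Finally, take $k=\lfloor\log m/C_0\rfloor$ and add distant discs until there are exactly $m$. \IEEEQEDclosed

\subsection{A matching upper bound}

We now merge nearly optimal motions into a forest, and then split the forest into disjoint lanes. The difficulty is that a change from one optimal motion to another may increase the remaining time by a constant factor. We arrange that each change costs only a factor $1+O(1/\log m)$.

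An \emph{arc} is a smooth embedding $c:[0,1]\to\Omega$, with \emph{cost}
\[
|c|=(\max\|c'\|+\max\|c''\|)^{1/2}.
\]
A \emph{path} is a finite, possibly empty, concatenation of arcs, and its cost is the sum of theirs. Taking $\ddot s=\pm|c|^{-2}$ traverses an arc from rest to rest in time $2|c|$. Along a path, $T^*$ therefore changes by at most twice the cost.

Restricting an arc to an interval of length $\lambda$ and reparametrizing affinely multiplies its cost by at most $\sqrt\lambda$. Thus subpaths cost no more than the path, and one cut raises the total cost by a factor at most $\sqrt2$. By continuity, a path of cost $\tau$ can be cut into two paths of cost at most $\tau/\sqrt2$ each.

\begin{lem}\label{lem:split}
Consider finitely many nonempty simple planar paths that end in $B_\rho$. Assume that their union is a finite plane graph whose edges leave each vertex in distinct directions. Assume also that paths which meet coincide from there on, and that no path contains the start of another. Then there are disjoint embedded lanes with the same starts, ending in $B_\rho$, whose durations are at most three times the respective costs.
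\end{lem}

\textit{Proof.}
Count all ends of arcs as vertices. The union is a forest directed towards its roots. Number the paths of each tree $1,2,\dots$ in depth-first order, so that at each vertex the incoming edges carry consecutive blocks of numbers, increasing from right to left.

Displace the arcs of path $i$ by $i\epsilon$ along their left normals. On its first edge, which no other path uses, multiply the displacement by a fixed cutoff vanishing near the start. Surround the vertices other than the starts by discs of radius $\Lambda\epsilon$. For a large fixed $\Lambda$ and small $\epsilon$, the displaced curves are disjoint outside these discs. End each curve at the disc of its root.

Consider another vertex. Paths that pass it in the interior of an arc all arrive by the edge opposite to the outgoing one. If there are such paths, keep inside the disc the parallel curves of all paths on that edge. Connect the remaining entries smoothly to their exits. This can be done without intersections, because entries and exits have the same order from right to left.

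Each path now has a short \emph{join} wherever two of its arcs met. After magnification by $1/\epsilon$, the displaced edges near a vertex converge smoothly to straight lines. The joins can therefore be chosen with length $O(\epsilon)$ and curvature $O(1/\epsilon)$. Traverse them at a small constant multiple of the speed $\sqrt\epsilon$. This takes total time $O(\sqrt\epsilon)$.

The displaced and trimmed version of an arc $c$, parametrized on $[0,1]$, tends to $c$ in $C^2$. On it take
\begin{equation}\label{ec:tent}
E(s)=\min\{E_0+s/|c|^2,\ E_1+(1-s)/|c|^2\}.
\end{equation}
Here $E_0,E_1=O(\epsilon)$ match the speeds on the adjacent joins, or vanish at the ends of the path. The left side of \eqref{ec:lane} is at most $1/2+o(1)$, and the duration is at most $2\sqrt2\,|c|$. For small $\epsilon$, parametrizing each whole curve by arc length gives the lanes. \IEEEQEDclosed

Next we define a measure of progress. Fix an integer $k\ge6$ and a closed disc $D_0\subset B_\rho$ with $x_g\in\operatorname{int}D_0$. Choose $\tau_0>0$ with $\tau_0\le T^*/\sqrt k$ outside $\operatorname{int}D_0$, and put
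\[
\tau_j=\tau_0(1+1/k)^j,\qquad j\in\mathbb Z .
\]
The \emph{level} $\ell(y)$ is the least $\ell\ge0$ such that $y$ is connected to $\operatorname{int}D_0$ by consecutive paths $\Gamma_\ell,\dots,\Gamma_1$ with $|\Gamma_j|<\tau_j$. The sets $\{\ell\le j\}$ are open, since a short segment has small cost.

\begin{lem}\label{lem:level}
Let $y\in\Omega\setminus\operatorname{int}D_0$. Then
\begin{equation}\label{ec:level}
\tau_{\ell(y)}\le6T^*(y)/\sqrt k .
\end{equation}
Moreover, all points on a path from $y$ of cost below $\tau_{\ell(y)}$ have level at least $\ell(y)-2$.
\end{lem}

\textit{Proof.}
As in the proof of Theorem~\ref{theo:free}, take a smooth regular curve $x:[0,T]\to\Omega$ from $y$ to $\operatorname{int}D_0$ with $\|\ddot x\|\le1$, $\|\dot x\|\le T$, and $T$ close to $T^*(y)$. Divide $[0,T]$ into $k$ equal intervals. Starting from its left end, subdivide each interval at the times $t_{i+1}=t_i+\|\dot x(t_i)\|/2$.

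There are finitely many pieces, and each is embedded because $\dot x^T\dot x(t_i)>0$ on it. A complete piece of duration $\lambda$ has speed at most $3\lambda$, hence cost at most $2\lambda$. Including the last, incomplete piece, each interval gives a path of cost at most
\[
\frac{2T}{k}+\sqrt{\frac{T^2}{k}+\frac{T^2}{k^2}}\le\frac{1.9\,T}{\sqrt k}<\frac{2T^*(y)}{\sqrt k}.
\]
Let $j\ge1$ be least with $\tau_j\ge2T^*(y)/\sqrt k$. Use these $k$ paths as $\Gamma_{j+k-1},\dots,\Gamma_j$, and let the others be empty. Then $\tau_{\ell(y)}\le\tau_{j+k-1}\le e\tau_{j-1}$, which proves \eqref{ec:level}.

For the second claim, write $\ell=\ell(y)$ and suppose that the path reaches a point of level at most $\ell-3$. Cut the subpath leading to that point into two parts of cost below $\tau_\ell/\sqrt2\le\tau_{\ell-2}$. Using them as $\Gamma_{\ell-1}$ and $\Gamma_{\ell-2}$ gives $\ell(y)\le\ell-1$, a contradiction. \IEEEQEDclosed

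The last ingredient is quoted from \cite[Theorem 1.1]{CHHR}.

\begin{lem}\label{lem:agg}
Consider a finite directed multigraph with colored edges, a root, and $m$ other vertices called terminals, each with a monochromatic directed path to the root. Then some subtree, directed towards the root, contains all terminals and has at most $2\log_{4/3}m$ changes of color on each path from a terminal to the root.
\end{lem}

\begin{theo}\label{theo:up}
There is an absolute constant $A$ such that, for every world of $m\ge2$ discs, every goal, every $\rho$ and every finite $P\subset\Omega\setminus\overline B_\rho$, some field serves each $p\in P$ in time $A\sqrt{\log m}\;T^*(p)$.
\end{theo}

\textit{Proof.}
Let $k=\lceil2\log_{4/3}m\rceil+1\ge6$. Choose $D_0$ as above, and closed discs $D_1,\dots,D_m$ containing the obstacles in their interiors. Take all these discs disjoint from each other and from $P$, with no center collinear with two points of $P$. For $i\ge1$, choose a \emph{hub} $q_i\in\partial D_i$ with $T^*(q_i)\le2\min_{\partial D_i}T^*$.

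1. \emph{Access paths.} From $p\in P$, go straight to a nearest point $\hat p$ of $\bigcup_{i\ge0}D_i$. If $\hat p\in D_i$ with $i\ge1$, continue along a shorter arc of $\partial D_i$ to $q_i$.

The segments are disjoint. Indeed, every point of $(p,\hat p]$ has $\hat p$ as its only nearest point. Two intersecting segments would thus have the same end, and would lie on one line through a center.

By \eqref{ec:dist}, the segment costs at most $T^*(p)/2$. Hence $T^*(\hat p)\le2T^*(p)$, $T^*(q_i)\le4T^*(p)$ and $\|\hat p-q_i\|\le5T^*(p)^2$. A circular arc of angle at most $\pi$ and chord $\lambda$ costs at most $\sqrt{(1+\pi)\pi\lambda/2}$. So the access path costs at most $7T^*(p)$, and $T^*\le15T^*(p)$ along it.

2. \emph{Highways.} Start at $y=q_i$. While $\ell(y)\ge1$, choose a path of cost below $\tau_{\ell(y)}$ to a point of lower level, and continue from there. Call this path a \emph{leg} with \emph{label} $\ell(y)$. By Lemma~\ref{lem:level} and the definition of the level, every point $y'$ on a leg with label $j$ satisfies
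\begin{equation}\label{ec:label}
j-2\le\ell(y')\le j .
\end{equation}

The requirements on a leg are open in the $C^2$ topology. We can therefore choose the legs successively in general position. They then avoid $P$, and any two of their arcs, the segments and the circles $\partial D_i$ meet in finitely many points, with distinct tangent lines.

Stop each sequence of legs at its first contact with $D_0$, and erase its loops. Call the resulting simple path a \emph{highway}. Since arcs are embedded, at most one subarc of each survives. Thus no leg becomes more expensive, and labels strictly decrease along each highway.

3. \emph{Aggregation.} View the highways as a directed graph with one color per highway. Identify their ends on $\partial D_0$ as the root, and apply Lemma~\ref{lem:agg} with the hubs as terminals. Let $F$ be the plane forest formed by the resulting paths from the hubs.

For $y\in F$, divide the path in $F$ from $y$ to $D_0$ into maximal portions lying in one leg. By \eqref{ec:label}, the first label is at most $\ell(y)+2$. From one portion to the next, the label falls by at least one if the color is unchanged. At each of the at most $k-1$ changes of color it rises by at most two, again by \eqref{ec:label}. Portion number $i\ge0$ thus has label at most $\ell(y)+3k-i$. By \eqref{ec:level}, the path costs at most
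\[
\sum_{i\ge0}\tau_{\ell(y)+3k-i}\le e^3(k+1)\tau_{\ell(y)}\le7e^3\sqrt k\,T^*(y).
\]

4. \emph{Routes.} The \emph{route} of $p$ follows its access path until it first meets $F\cup D_0$, and then follows $F$. By Steps 1 and 3, its cost is at most
\begin{equation}\label{ec:route}
(7+105e^3\sqrt k)\,T^*(p).
\end{equation}
The routes are simple, and none contains the start of another. Two routes can meet only on a circle or on $F$, and then continue together. General position gives the remaining hypothesis of Lemma~\ref{lem:split}. That lemma and Lemma~\ref{lem:real} complete the proof. \IEEEQEDclosed

Theorems~\ref{theo:low} and~\ref{theo:up} together give the planar price.

\begin{cor}
The supremum of $\Pi(\Omega,x_g)$ over all worlds of $m$ discs and all goals is $\Theta(\sqrt{\log m})$ as $m\to\infty$.
\end{cor}

The constant in Theorem~\ref{theo:up} does not depend on the radii, the gaps, the tolerance $\rho$ or the size of $P$. The result can also be read in terms of force. Multiplying the available acceleration by $\lambda$ multiplies the admissible fields by $\sqrt\lambda$. To match the times $T^*$ on finite sets, a factor of order $\log m$ in acceleration is therefore sufficient in every world of $m$ discs, and necessary in some.

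\subsection{Compact sets of initial positions}

The lower bound holds on whole discs $W_b$, so it survives the removal of any set of sufficiently small measure. The upper bounds have a matching form, for the sliding time $T_v$ only.

\begin{propo}\label{propo:most}
Let $K\subset\Omega\setminus\overline B_\rho$ be compact and $\varepsilon>0$. There is an admissible $v$ such that, on $K$ outside a set of measure below $\varepsilon$,
\begin{enumerate}
\item $T_v\le(1+\varepsilon)T^*$ if $n\ge3$;
\item $T_v\le A'\sqrt{\log m}\;T^*$ in a world of $m\ge2$ discs, where $A'$ is absolute.
\end{enumerate}
\end{propo}

\textit{Proof.}
Below, ``most'' means up to arbitrarily small measure. A \emph{sector} is a set $\{o+Re:R_1\le R\le R_2,\ e\in H\}$, where $R_1>0$ and $H$ is a closed spherical cap.

We first cover most of $K$ by finitely many disjoint sectors with the following property. Any finite set on their outer faces has disjoint embedded lanes to $B_\rho$. Each lane runs radially through its own sector and afterwards avoids all sectors. At each point $x$ of the radial part, its remaining duration is at most $(1+\varepsilon/2)T^*(x)$ in case 1, and $O(\sqrt{\log m})\,T^*(x)$ in case 2.

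1. \emph{Sectors for $n\ge3$.} For small $\lambda$, take a finite $\lambda$-dense set $Q\subset K$ and a smooth nearly optimal motion from each $q\in Q$. Let $F$ be the union of their traces. Seen from $q$, the points of $F$ at distance at least $R_1$ occupy a compact null set of directions.

The Voronoi cell of $q$, truncated at radius $\lambda$, has a continuous radial function. By Vitali's covering theorem, most of it is filled by sectors with apex $q$ that have disjoint caps, lie in its interior and miss $F$. From an outer face, move radially to $q$ in time $O(\sqrt\lambda)$ and then follow the motion of $q$. Perturb as in Theorem~\ref{theo:free}, but only radially until the sector has been left. The duration is at most $T^*(x)+O(\sqrt\lambda)$ for every $x$ in the sector, which suffices because $T^*\ge2\sqrt\rho$ on $K$.

2. \emph{Sectors in the plane.} Construct the $D_i$ and $F$ as in Theorem~\ref{theo:up}, with $P$ empty and the $D_i$ disjoint from $K$. The region whose nearest disc is $D_i$, truncated at a large radius, has a continuous radial function about the center of $D_i$. By Sard's theorem, almost every ray from that center meets $F$ transversally and avoids the vertices of the graph formed by $F$ and the circles.

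In a thin wedge about such a ray, $F$ consists of finitely many disjoint graphs over the angle. Place one sector in each gap between these graphs, the circle and the outer boundary. By Vitali's theorem, finitely many disjoint wedges give sectors covering most of $K$. Going inwards from a sector, one meets $F\cup D_i$ before any other sector.

Apply Lemma~\ref{lem:split} to the routes from the outer faces, with no displacement inside the sectors. By \eqref{ec:tent}, the last stretch of length $\lambda$ of the initial segment takes time at most $2\sqrt{2\lambda}+o(1)$. The remaining duration at $x$ is thus at most three times the cost of the route of $x$, and \eqref{ec:route} bounds that cost.

3. \emph{Widening the tubes.} For each sector, fix a cutoff $\varphi(R)$ supported in $(R_1,R_2)$ and equal to one on most of it. Fill most of its cap with finitely many disjoint closed caps of angular radius $\phi\le\phi_0$. Start lanes at the outer ends of their axes.

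In Lemma~\ref{lem:real}, take $N$ constant on the radial part, and there replace the tube radius $r$ by $r+\varphi(R)R\tan\phi$. Take $\chi=1$ on most of the unit ball. For small $\phi_0$ and $r$, the tubes remain disjoint, and their parts with $\chi=1$ cover most of the sectors.

On the radial part, $|\ddot R|\le1$ and $\dot R^2\le2R_2+o(1)$. The widening therefore changes the acceleration by $O(\phi_0)$, with a constant independent of the lanes. The margin $\vartheta$ absorbs this change. Points with $\chi=1$ obey the same equation $\dot s=w(s)$ as the axis. Hence they obey the same time bound, and continuity of $T^*$ gives the claim. \IEEEQEDclosed

\section{Examples}\label{sec:ex}

\paragraph{A delay caused by the choice of $v$}
Let $\Omega$ be a ball of radius $R$ about $x_g=0$. The proportional field $v=-\lambda x$, which is the type of nominal velocity used in \cite{GC,Mol}, is admissible for $\lambda>0$ exactly when $\lambda^2R\le1$. Hence
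\[
T_v(p)\ge\sqrt R\,\log(\|p\|/\rho),\qquad T^*(p)=2\sqrt{\|p\|}.
\]
The ratio is unbounded as $\rho\to0$, even without obstacles. For $n\ge3$, Theorem~\ref{theo:free} removes this delay on any finite set by changing $v$.

\paragraph{A delay caused by the form of $\mathcal S$}
In the world of Theorem~\ref{theo:low}, every admissible field has a word $b$ with $J(b)=k$. By \eqref{ec:opt} and \eqref{ec:J},
\[
\frac{T_v(p_b)}{T^*(p_b)}\ge\frac{2(k-1)}{5\sqrt k},
\]
which exceeds one for $k\ge9$. No change of $v$ removes this delay. A surface with two sheets, however, brings all $2^k$ points $p_b$ to $B_\rho$ in nearly optimal time. The construction needs very many obstacles, so it establishes a rate of growth and does not predict large delays in small scenes.

\section{Conclusion}\label{sec:con}

For the saturated double integrator \eqref{ec:sys} and finite sets of initial positions, a safe sliding manifold that depends only on position costs a worst-case factor $\Theta(\sqrt{\log m})$ in time among $m$ disjoint discs. The cause is that its planar trajectories cannot cross. A third dimension or a second sheet makes the loss arbitrarily small.

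The lower bound covers every admissible field, including globally defined planners. The fields in the upper bounds are built offline and vanish away from the positions they serve. It remains open whether the same bounds hold together with almost global convergence, and what the price is when the CBF rate $\alpha$ is prescribed.

\end{document}
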